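\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\title{The Envelope Theorem and Stable Cycles in Nonconvex Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1}\ }

\begin{document}
\maketitle

\begin{abstract}
We study discounted deterministic dynamic programming with one state variable in a compact interval, a $C^2$ return function, and interior solutions. Convexity is not assumed. For every discount factor and a Baire generic return function in the $C^2$ topology, three open sets have the same closure: the states near which the value function is differentiable, the states near which it is $C^2$, and the basin of the stable optimal cycles. Kinks are dense in the rest of the state space. For every discount factor, this rest is the whole space on a $C^2$-open set of models, which contains growth models $C^1$-close to the one with logarithmic utility and Cobb--Douglas technology.
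\end{abstract}

\section{Introduction}
Suppose that a value function satisfies the Bellman equation
\[V(x)=\max_y\{w(x,y)+\delta V(y)\},\]
and that $y^*(x)$ attains the maximum. The {\bf envelope theorem} is the formula
\[V'(x)=\frac{\partial w}{\partial x}(x,y^*(x)).\]
Benveniste and Scheinkman \cite{BS} proved it for concave models with interior solutions, and Santos \cite{Sa} showed that $V$ is $C^2$ under strong concavity.

Without concavity, two different choices may be optimal at one state, as in Skiba \cite{Sk}. Then $V$ may have a kink, however smooth $w$ is. Two responses to this difficulty are available. One is to replace $V'$ by the Clarke differential, as Mordukhovich and Sagara \cite{MS} and Hosoya \cite{Ho} do. The other is to observe that an optimal path never moves to a kink \cite{DN,CS}. Neither tells us on which intervals the classical formula holds. This is what we need to know when we perturb the initial state, or approximate $V$ by a piecewise smooth function.

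One might expect that, in a typical smooth model, the formula holds on a dense open set. Bressan, Mazzola, and Nguyen \cite{BMN} proved a result of this type for control problems with a finite horizon. With an infinite horizon, there may be infinitely many indifference points \cite{MW}, and Berger \cite{Be} constructed switched linear systems whose value functions have dense kinks. Such examples do not describe the typical smooth model.

We give this description for models with one state variable in a compact interval and with interior solutions. Our main result is Theorem \ref{main}. It states that, for a $C^2$-generic return function, {\em the envelope theorem holds near a state if and only if the optimal path from that state converges to a stable cycle}, apart from a nowhere dense set of states. Steady states count as cycles. Thus the differentiability of $V$ on an interval, which looks like a matter of calculus, is generically a turnpike property. Theorem \ref{rck} shows that both properties can fail on every interval, robustly and for every discount factor, in a capital accumulation model with smooth nonconcave utility and technology.

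Theorem \ref{main} is a counterpart, for optimization problems, of the density of hyperbolicity for interval maps \cite{J,KSS}. It does not follow from those results. The policy function may have dense discontinuities, and we cannot perturb it directly: a local change of $w$ affects choices everywhere through $V$. We borrow the selection of close returns from Pugh \cite{P}, the distortion argument of Schwartz \cite{Sc}, and Ma\~n\'e's idea \cite{M} of deriving uniform estimates from robustness. To apply them, we prove a closing lemma that preserves optimality. We also show that if kinks are robustly absent from a wandering interval, then its optimal paths beat their competitors by a uniform margin.

Section 2 collects definitions and facts that do not involve the model. Section 3 contains the model, the main theorem, and the application. Section 4 concludes. The auxiliary results and Theorem \ref{rck} are proved in the appendix.

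\section{Definitions and Preliminary Results}
All intervals have positive length. Subscripts $x$ and $y$ denote partial derivatives. The letter $C$ denotes a positive constant that may change from line to line.

\subsection{Clarke Differentials and Kinks}
Let $f$ be a locally Lipschitz function on an open interval. Its {\bf Clarke differential} $\partial^\circ f(x)$ is the convex hull of all limits of $f'(x_n)$, where $x_n\to x$ and $f'(x_n)$ exists. The following is a case of Theorem 2.1 of Clarke \cite{C75}.

\begin{prop}\label{clarke}
Let $f(x)=\max_{y\in Y}\varphi(x,y)$, where $Y$ is a compact interval and $\varphi,\varphi_x$ are continuous. Then $\partial^\circ f(x)$ is the convex hull of the numbers $\varphi_x(x,y)$, where $y$ ranges over the maximizers. Its minimum and maximum are the left and right derivatives of $f$ at $x$.
\end{prop}

We call $x$ a {\bf kink} of such a function if $\partial^\circ f(x)$ is not a singleton. Equivalently, $f$ is not differentiable at $x$.

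\subsection{Generic Properties}
Let $X$ be a compact interval. We give $C^r(X^2)$ the norm of uniform convergence of all derivatives of order at most $r$, and write $\|\cdot\|$ for the $C^2$ norm. A subset of an open set in this space is {\bf residual} if it contains a countable intersection of dense open subsets. By Baire's theorem, it is dense. A property is {\bf generic} if it holds on a residual set.

The boundary of an open set is nowhere dense. Hence, given countably many open sets, a generic point lies on none of their boundaries. If such a point is outside one of these sets, then so is a whole neighborhood of it.

An interval is {\bf rational} if its endpoints are rational. A {\bf rational set} is a finite union of disjoint compact rational intervals.

\subsection{Wandering Intervals}
An interval $J$ is {\bf wandering} for a map $g$ if the sets $g^t(J)$, $t\ge0$, are pairwise disjoint. We allow these sets to converge to a periodic orbit. The next result is a variant of a standard lemma on interval maps; see chapter II of \cite{MvS}.

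\begin{prop}\label{wander}
Let $U\subset\mathbb{R}$ be open, and let $g:U\to U$ be continuous and locally injective, with at most countably many periodic points. Then every open interval in $U$ contains a compact wandering interval.
\end{prop}

\section{Main Result}
\subsection{The Model}
Fix a compact interval $X$ and $\delta\in]0,1[$. For $w\in C^2(X^2)$, consider the problem
\begin{align}
\max~~~~~&~\sum_{t=0}^{\infty}\delta^tw(x_t,x_{t+1})\label{RF}\\
\mbox{subject to }&~x_t\in X,\quad x_0=x.\nonumber
\end{align}
Let $V$ be the value function. It is continuous and solves the Bellman equation; see chapter 4 of \cite{SL}. Define the {\bf loss function} and the {\bf policy correspondence} by
\[\ell(x,y)=V(x)-w(x,y)-\delta V(y)\ge0,\qquad G(x)=\{y\in X\mid\ell(x,y)=0\}.\]
We write $V_w$ and $G_w$ when $w$ varies. The pairs $z_t=(x_t,x_{t+1})$ are the {\bf transitions} of a path. The payoff of a path is $V(x_0)-\sum_t\delta^t\ell(z_t)$. Hence it is optimal if and only if $x_{t+1}\in G(x_t)$ for all $t$. The states in $G(X)$ are called {\bf reached}.

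We study the models with interior solutions:
\[\W=\{w\in C^2(X^2)\mid G_w(X)\subset\inte X\}.\]
The next proposition collects known facts. Part 3) is the sandwich argument found, for example, in \cite{CS}.

\begin{prop}\label{basic}
Let $w\in\W$.
\begin{itemize}
\item[1)] If $w_n\to w$, every sequence of paths that are optimal for $w_n$ has a subsequence converging pointwise to an optimal path for $w$. In particular, $G(X)$ is compact and $\W$ is open.
\item[2)] For $x\in\inte X$, $\partial^\circ V(x)$ is the convex hull of $\{w_x(x,y)\mid y\in G(x)\}$.
\item[3)] If $y\in G(x)$, then $V$ is differentiable at $y$, and $\delta V'(y)=-w_y(x,y)$. On $G(X)$, $V'$ has a Lipschitz constant that depends only on $\delta$ and an upper bound for $\|w\|$.
\item[4)] If $y\in G(x)$ and $y'\in G(x')$, then
\begin{equation}\label{cross}
0\le\ell(x,y')+\ell(x',y)=\int_x^{x'}\!\!\int_y^{y'}w_{xy}.
\end{equation}
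\end{itemize}
\end{prop}

We refer to 1) as {\bf upper hemi-continuity}. By 2) and 3), optimal paths satisfy the {\bf Euler equation}
\begin{equation}\label{euler}
w_y(z_{t-1})+\delta w_x(z_t)=0,\qquad t\ge1.
\end{equation}
The linearization of its left-hand side along a path is $-L$, where
\begin{align*}
(Lk)_t={}&-w_{xy}(z_{t-1})k_{t-1}-\bigl(w_{yy}(z_{t-1})+\delta w_{xx}(z_t)\bigr)k_t\\
&-\delta w_{xy}(z_t)k_{t+1}.
\end{align*}

A {\bf cycle} is a periodic optimal path $\xi=(\xi_t)$. A path converges to $\xi$ if $x_t-\xi_{t+j}\to0$ for some $j$. The cycle is {\bf stable} if, after a shift of time if necessary, the following hold.
\begin{itemize}
\item[(S1)] It is the only optimal path from $\xi_0$. Moreover, $x_t-\xi_t\to0$ uniformly over the optimal paths that start in some neighborhood of $\xi_0$.
\item[(S2)] The operator $L$ along $\xi$, with $k_0=0$, is invertible on the space $\ell^\infty$ of bounded sequences $(k_t)_{t\ge1}$.
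\end{itemize}
Condition (S2) is the usual saddle-path property. The {\bf basin} $B(w)$ is the set of $x\in\inte X$ such that every optimal path from $x$ converges to a stable cycle. The proof of the next result uses the method of Araujo and Scheinkman \cite{AS}.

\begin{prop}\label{persist}
Let $\xi$ be a stable cycle for $w\in\W$. There is an open interval $N\ni\xi_0$ such that, for all $\tilde w$ near $w$, we have $N\subset B(\tilde w)$ and $V_{\tilde w}$ is $C^2$ on $N$. The derivatives of $V_{\tilde w}$ of order at most two are jointly continuous in $(x,\tilde w)$. Consequently, $\{(x,w)\mid x\in B(w)\}$ is open.
\end{prop}

We also need three generic properties. The second is of Kupka--Smale type.

\begin{prop}\label{generic}
A generic $w\in\W$ has the following properties.
\begin{itemize}
\item[(G1)] For every $x\in X$, the function $w_x(x,\cdot)$ is injective on $G(x)$.
\item[(G2)] If a solution of (\ref{euler}) has period $p$ and consists of $p$ distinct points of $\inte X$, then $Lk=0$ has no nonzero solution with $k_{t+p}\equiv k_t$ or with $k_{t+p}\equiv-k_t$.
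\item[(G3)] There is no interval $J$ and no $y$ such that $w_{xy}$ vanishes on $J\times\{y\}$.
\end{itemize}
Under (G2), there are at most countably many periodic solutions of the kind considered there. The $C^3$ functions satisfying (G2) are dense in $\W$.
\end{prop}

\subsection{The Result}
In our setting, the theorem of Benveniste and Scheinkman \cite{BS} reads as follows.

\begin{thm}\label{bs}
If $w\in\W$ is concave, then $V$ is $C^1$ on $\inte X$, and $V'(x)=w_x(x,y)$ for all $y\in G(x)$.
\end{thm}

For general $w\in\W$, define two open subsets of $\inte X$:
\begin{align*}
D_1(w)&=\{x\mid V\mbox{ is differentiable on a neighborhood of }x\},\\
D_2(w)&=\{x\mid V\mbox{ is }C^2\mbox{ on a neighborhood of }x\}.
\end{align*}
By Proposition \ref{basic}, $D_1(w)$ is the largest open set on which the conclusion of Theorem \ref{bs} holds. Our main theorem identifies this set up to a nowhere dense set.

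\begin{thm}\label{main}
Let $X$ be a compact interval and $\delta\in]0,1[$. For every $w$ in a residual subset of $\W\subset C^2(X^2)$, the following hold.
\begin{itemize}
\item[i)] $V$ is differentiable at $x\in\inte X$ if and only if the optimal path from $x$ is unique.
\item[ii)] $\cl D_1(w)=\cl D_2(w)=\cl B(w)$.
\end{itemize}
In particular, $V$ is $C^2$ on a dense open subset of $B(w)$, and its kinks are dense in $X\setminus\cl B(w)$.
\end{thm}

The proof uses three perturbation lemmas. In each of them, $w\in\W$.

\begin{lem}\label{kink}
Suppose that $V_w$ has a kink in an open interval $I$. Then $w$ is in the closure of an open set of functions $\tilde w$ for which $V_{\tilde w}$ has a kink in $I$.
\end{lem}

\begin{lem}\label{closing}
Suppose that an optimal path from $x\in\inte X$ satisfies $\liminf_t|w_{xy}(z_t)|=0$. Then $x\in B(\tilde w)$ for some $\tilde w$ arbitrarily close to $w$.
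\end{lem}

\begin{lem}\label{transient}
Suppose that $x\in B(w)$ and that the optimal path from $x$ is unique. Then $w$ is in the closure of an open set of functions $\tilde w$ for which $x\in D_2(\tilde w)$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{main}]
For a rational open interval $I\subset X$ and a rational set $N$, define
\begin{align*}
\mathcal{K}_I&=\inte\{w\in\W\mid V_w\mbox{ has a kink in }I\},\\
\mathcal{C}_I&=\inte\{w\in\W\mid I\cap D_2(w)\ne\emptyset\},\\
\mathcal{B}_I&=\{w\in\W\mid I\cap B(w)\ne\emptyset\},\\
\mathcal{A}_{I,N}&=\{w\in\W\mid\mbox{from some }x\in I,\mbox{ no optimal path stays in }N\}.
\end{align*}
These sets are open, by Proposition \ref{persist} and upper hemi-continuity. Our residual set consists of the functions that satisfy (G1)--(G3) and lie on the boundary of none of these sets. Fix such a function $w^*$.

By (G1) and Proposition \ref{basic}, $G(x)$ is a singleton exactly when $V$ is differentiable at $x$, and this is so at every reached state. This proves i).

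Suppose that $I$ meets the open set $B(w^*)$. Because $V$ is Lipschitz, the intersection contains a point of differentiability. By i) and Lemma \ref{transient}, $w^*\in\cl\mathcal{C}_I$, and hence $w^*\in\mathcal{C}_I$. Therefore $B(w^*)\subset\cl D_2(w^*)\subset\cl D_1(w^*)$.

It remains to prove that $D_1(w^*)\subset\cl B(w^*)$. Suppose, on the contrary, that a rational open interval $I\subset D_1(w^*)$ does not meet $B(w^*)$.

\step{Step 1. Reduction to a wandering interval.}
The iterates $G^t$ are single-valued and continuous on $I$. Since $w^*\notin\cl\mathcal{B}_I$, Lemma \ref{closing} gives $\liminf_t|w^*_{xy}(z_t)|>0$ along every optimal path from $I$. By Baire's theorem, there are $n\ge1$, $b>0$, and a subinterval $I'$ such that $|w^*_{xy}(z_t)|\ge b$ for all $t\ge n$ and all optimal paths from $I'$.

By (G3) and 3) of Proposition \ref{basic}, $G$ is constant on no interval. Hence $G^n(I')$ is an interval. By 3) again, $G$ is locally injective on this interval and its forward images, because $w^*_{xy}\ne0$ at the corresponding transitions. Apply Proposition \ref{wander} to the union of the forward images of $\inte G^n(I')$, using (G2). We obtain a rational open wandering interval $I_0\subset G^n(I')$. It does not meet $B(w^*)$, since $I$ does not. Let
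\[K=\cl\bigcup_{t\ge0}G^t(I_0)\subset G(X).\]
On $K$, $V$ is differentiable, $G$ is single-valued, and $|w^*_{xy}(x,G(x))|\ge b$.

\step{Step 2. Optimal paths do not jump when the model changes.}
By upper hemi-continuity, there are $\rho>0$ and an open ball $\U_0\subset\W$ centered at $w^*$ with the following property.
\begin{itemize}
\item[(R)] Let $w\in\U_0$, $y\in G_w(x)$, and $y'\in G_w(x')$. If $\operatorname{dist}(x,K)\le\rho$ and $|x-x'|\le\rho$, then $|w_{xy}|\ge b/2$ on the rectangle spanned by $(x,y)$ and $(x',y')$.
\end{itemize}
The rectangle may be degenerate. Taking $x'=x$, we see that $G_w(x)$ is a singleton if $V_w$ is differentiable at $x$. If $y=y'$, then 3) of Proposition \ref{basic} gives $x=x'$. If $x$ and $x'$ are both reached, then
\begin{align*}
w_x(x,y)-w_x(x',y')&=V_w'(x)-V_w'(x'),\\
w_y(x,y)-w_y(x',y')&=\delta V_w'(y')-\delta V_w'(y).
\end{align*}
Since $V_w'$ is Lipschitz on the reached states, there is $C_0\ge1$, independent of $w\in\U_0$, such that in this case
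\begin{equation}\label{bilip}
C_0^{-1}|x-x'|\le|y-y'|\le C_0|x-x'|.
\end{equation}

Choose a rational set $N_0\supset K$ within distance $\rho$ of $K$. The function $w^*$ belongs to none of $\mathcal{B}_{I_0}$, $\mathcal{K}_{I_0}$, and $\mathcal{A}_{I_0,N_0}$. We shrink $\U_0$ so that it meets none of them. Let $w\in\U_0$. By Lemma \ref{kink}, $V_w$ is differentiable on $I_0$. From each $x\in I_0$, some optimal path stays in $N_0$, and by (R) it is the only optimal path. Therefore
\begin{equation}\label{nojump}
\begin{gathered}
G_w^t(x)\mbox{ is single-valued and continuous in }(x,w)\in I_0\times\U_0,\\
\mbox{and strictly monotone in }x.
\end{gathered}
\end{equation}
We will reach a contradiction by finding $w\in\U_0\cap\mathcal{B}_{I_0}$.

\step{Step 3. Choice of a smoother model.}
Fix a smooth $\varphi\le0$, supported in $]-1,1[$, with $\varphi'(0)=0$ and $\varphi''(0)=1$. Choose $\varepsilon>0$ such that $\varepsilon\|\varphi\|$ is less than half the radius of $\U_0$. The second derivatives of $w^*$ are uniformly continuous. Hence there are $\rho_0\in]0,\rho]$ and an open ball $\U$ centered at $w^*$, of less than half that radius, with the following property. If $w\in\U$, two paths satisfy (\ref{euler}) at time $i$, $k$ is their difference, and $L$ is taken along one of them, then
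\begin{equation}\label{small}
|k_i|\le\rho_0,\quad|k_{i\pm1}|\le C_0|k_i|\quad\Longrightarrow\quad|(Lk)_i|\le\tfrac{\varepsilon}{2}|k_i|.
\end{equation}

Take $\bar x\in I_0$, and let $\Lambda$ be the closure of its $w^*$-optimal path. Each point of this path is isolated in $\Lambda$, because $I_0$ is wandering. Thus $\Lambda$ is nowhere dense, and it has neighborhoods that are rational sets with arbitrarily short components. Fix $m\ge1$ with $\delta^m\le(1-\delta)/2$. We choose three such neighborhoods $N_1\supset N_2\supset N_3$, and shrink $\U$, so that the following hold.
\begin{itemize}
\item[(a)] The components of $N_1$ have length at most $\rho_0$.
\item[(b)] For $w\in\U$, an optimal path that starts in $N_2$ lies in $N_1$ at times $0,\dots,2m$. The list of the components of $N_1$ that it visits at these times depends only on the component of $N_2$ in which it starts. We call this list the {\bf word} of that component.
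\item[(c)] $N_3\subset\inte N_2$.
\end{itemize}
Property (b) is obtained from upper hemi-continuity, the compactness of $\Lambda$, and the uniqueness of the $w^*$-optimal path from each point of $\Lambda$.

The lengths of $G^t_{w^*}(I_0)$ tend to zero. So there is a rational open interval $J$, with $\bar x\in J\subset I_0$, whose $w^*$-optimal paths stay in $N_3$. Then $w^*\notin\mathcal{A}_{J,N_3}$. After shrinking $\U$ again, the optimal paths from $J$ stay in $N_3$ for every $w\in\U$.

From now on, fix a $C^3$ function $w\in\U$ satisfying (G2). The symbols $V$, $G$, $\ell$, and $L$ refer to $w$, and constants may depend on $w$. By (\ref{nojump}) and Proposition \ref{wander}, $J$ contains a compact interval $J_1$ that is wandering for $G$. Fix the optimal path $(x_t)$ from an interior point of $J_1$, and take $L$ along it.

\step{Step 4. A margin against small deviations.}
We claim that
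\begin{equation}\label{coercive}
\sum_{t\ge1}\delta^tk_t(Lk)_t\ge\varepsilon\sum_{t\ge1}\delta^tk_t^2
\end{equation}
whenever $k$ vanishes outside a finite set $\{1,\dots,n\}$. Put
\[g(y)=\varepsilon\sum_{t=1}^nr^2\varphi\Bigl(\frac{y-x_t}{r}\Bigr),\qquad\tilde w(x,y)=w(x,y)+g(y),\]
where $r\le1$ is so small that the $t$-th term is supported in $\inte G^t(J_1)$. These supports are disjoint, so $\tilde w\in\U_0$.

The $w$-optimal paths from the endpoints of $J_1$ and from $x_{n+1}$ avoid the support of $g$. Since $g\le0$, they are optimal for $\tilde w$. By (\ref{nojump}), $G^t_{\tilde w}(J_1)=G^t(J_1)$ for all $t$. Hence some $\tilde w$-optimal path $(\tilde x_t)$ from $J_1$ has $\tilde x_{n+1}=x_{n+1}$, and it agrees with $(x_t)$ afterwards.

Suppose that the two paths agree after time $t$. Since $g'(x_{t+1})=0$, their Euler equations give $w_y(\tilde x_t,x_{t+1})=w_y(x_t,x_{t+1})$. Both $\tilde x_t$ and $x_t$ lie in $G^t(J_1)$, whose length is at most $\rho_0$. By (R), $\tilde x_t=x_t$. By backward induction, $(x_t)$ is optimal for $\tilde w$. Since $g''(x_t)=\varepsilon$ for $1\le t\le n$, its second-order condition is (\ref{coercive}).

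\step{Step 5. A margin against large deviations.}
Let $t\ge1$, and let $(x'_i)_{i\ge t}$ be any optimal path that starts at a reached state. Put $k_i=x'_i-x_i$. Let $T\le\infty$ be the first time at which $|k_T|>\rho_0$. We claim that, if $T$ is finite,
\begin{equation}\label{margin}
\delta^T\le C\delta^jk_j^2\qquad(t\le j<T).
\end{equation}
Here and in Step 6, $C$ does not depend on the times or on the path $(x'_i)$.

For each word $A$, choose a smooth $\psi_A:X\to[0,1]$ that equals one on the components of $N_2$ with word $A$, and zero on its other components. Choose also a smooth $\psi_*:X\to[0,1]$ that equals zero on $N_3$ and one outside $N_2$. There are finitely many of these functions $\psi$. Regard them as functions of $y$, and take $\varepsilon'>0$ such that all $w\pm\varepsilon'\psi$ lie in $\U$.

Let the return function move from $w$ to $w\pm\varepsilon'\psi$. Each state of the optimal path from $x_0$ then moves continuously inside $N_3$, so the value of $\psi$ at that state does not change. It follows that $(x_i)$ is optimal for both $w\pm\varepsilon'\psi$. Compare it with the path $x_0,\dots,x_j,x'_{j+1},x'_{j+2},\dots$. By (\ref{cross}) and (\ref{bilip}),
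\begin{equation}\label{compare}
\varepsilon'\Bigl|\sum_{i>j}\delta^i\bigl(\psi(x_i)-\psi(x'_i)\bigr)\Bigr|\le\delta^j\ell(x_j,x'_{j+1})\le C\delta^jk_j^2.
\end{equation}

Let $S\ge j$ be the first time at which either $x'_S\notin N_2$, or $x_S$ and $x'_S$ lie in different components of $N_1$. By (a), $S\le T$. By (c), $|k_S|$ is bounded below by a positive constant. If $S\le j+2m$, then (\ref{bilip}) bounds $|k_j|$ below as well, and (\ref{margin}) follows. Suppose that $S>j+2m$. If $x'_S\notin N_2$, then (\ref{compare}) with $\psi_*$ gives (\ref{margin}).

In the remaining case, let $\alpha_i$ and $\beta_i$ be the components of $N_1$ that contain $x_{S+i}$ and $x'_{S+i}$, for $|i|\le2m$. Then $\alpha_i=\beta_i$ for $i<0$, while $\alpha_0\ne\beta_0$. Consider the words $A=(\alpha_{-2m},\dots,\alpha_0)$ and $A'=(\beta_{-2m},\dots,\beta_0)$. Suppose that $A$ occurs in $\beta$ ending at some $e\in\{1,\dots,m\}$, and that $A'$ occurs in $\alpha$ ending at some $e'\in\{1,\dots,m\}$. Then
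\[\beta_0=\alpha_{-e}=\beta_{-e-e'}=\alpha_{-e-e'}=\beta_{-e'}=\alpha_0,\]
which is false. So one of the two occurrences is absent. Say it is the first; the other case is symmetric. Then $\psi_A(x_i)-\psi_A(x'_i)$ is zero for $j<i<S-2m$, equals one for $i=S-2m$, and is nonnegative for $S-2m<i\le S-m$. The sum in (\ref{compare}) is therefore at least
\[\delta^{S-2m}\Bigl(1-\frac{\delta^m}{1-\delta}\Bigr)\ge\frac{\delta^T}{2}.\]
This proves (\ref{margin}).

Next, take $t\le j<n\le T$ with $n$ finite. Apply (\ref{coercive}) to the sequence that equals $k_i$ for $j<i<n$ and vanishes elsewhere. By (\ref{small}) and (\ref{bilip}),
\[\frac{\varepsilon}{2}\sum_{j<i<n}\delta^ik_i^2\le C(\delta^jk_j^2+\delta^nk_n^2).\]
If $T$ is finite, take $n=T$ and use (\ref{margin}). Otherwise, let $n\to\infty$. In both cases,
\begin{equation}\label{square}
\sum_{i=j}^T\delta^ik_i^2\le C\delta^jk_j^2\qquad(t\le j<T).
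\end{equation}

\step{Step 6. Distortion.}
Let $(x_i+h_i)$ be the optimal path from another point of $J_1$. Then $0<|h_i|\le\rho_0$. Since $J_1$ is wandering, $H_t=\sum_{i\ge t}|h_i|$ is finite. We claim that there are $\eta,C_1>0$ such that every path considered in Step 5 satisfies
\begin{equation}\label{distort}
|k_t|\le r_t:=\eta\frac{|h_t|}{H_t}\quad\Longrightarrow\quad|k_i|\le C_1\frac{|k_t|}{|h_t|}|h_i|\mbox{ for all }i\ge t.
\end{equation}
We may assume that $k_t\ne0$. Inequality (\ref{square}) applies to $h$ with $T=\infty$. It shows that the tails of $\sum_i\delta^ih_i^2$ decrease geometrically. Combining this with (\ref{square}) for $k$, we find $\theta\in]0,1[$ such that
\begin{equation}\label{decay}
\delta^i|h_ik_i|\le C\theta^{i-j}\delta^j|h_jk_j|\qquad(t\le j\le i<T).
\end{equation}
Define the Wronskian $W_i=\delta^iw_{xy}(z_i)(h_ik_{i+1}-h_{i+1}k_i)$. Then
\begin{equation}\label{wronski}
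W_{i-1}-W_i=\delta^{i-1}\bigl(h_i(Lk)_i-k_i(Lh)_i\bigr).
\end{equation}
Because $w$ is $C^3$, (\ref{euler}) and (\ref{bilip}) give $|(Lk)_i|\le Ck_i^2$ and $|(Lh)_i|\le Ch_i^2$ for $t<i<T$. Also, $|W_n|\le C\delta^n|h_nk_n|$ for $t\le n<T$. Sum (\ref{wronski}) over $j<i\le n$, and use (\ref{decay}), (R), and (\ref{bilip}). For $t\le j\le n<T$, we get
\begin{align*}
\Bigl|\frac{k_{j+1}/h_{j+1}}{k_j/h_j}-1\Bigr|&=\frac{|W_j|}{\delta^j|w_{xy}(z_j)h_{j+1}k_j|}\\
&\le C\theta^{n-j}+C\sum_{j<i\le n}\theta^{i-j}(|h_i|+|k_i|).
\end{align*}
Multiplying the ratios for $j=t,\dots,n$, we obtain a constant $C_2$ with
\[\frac{|k_{n+1}|}{|h_{n+1}|}\le\frac{|k_t|}{|h_t|}\exp\Bigl(C_2+C_2\sum_{i=t}^n|k_i|\Bigr).\]
Put $C_1=e^{2C_2}$ and $\eta=\min\{1,\rho_0\}/C_1$. Suppose that $|k_t|\le r_t$, and that the conclusion of (\ref{distort}) holds up to time $n$. Then $\sum_{i=t}^n|k_i|\le\min\{1,\rho_0\}$. Hence $n<T$, and the last display gives the conclusion at time $n+1$. This proves (\ref{distort}).

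\step{Step 7. The stable cycle.}
Every tail of $\sum_t|h_t|/H_t$ is at least one, so $\sum_tr_t=\infty$. The intervals of length $r_t$ centered at $x_t$ lie in a bounded set, and thus two of them meet. Hence $|x_s-x_t|\le r_t$ for some distinct $s,t\ge1$. Apply (\ref{distort}) to $x'_i=x_{i+s-t}$. It gives $\sum_i|x_{i+s-t}-x_i|<\infty$. Therefore $x_i-\xi_i\to0$ for a periodic sequence $\xi$, which is optimal by upper hemi-continuity. By (R), $\xi$ is the only optimal path from $\xi_0$. In particular, if $p$ is its minimal period, it consists of $p$ distinct points.

Consider a pointwise limit $\hat h$ of $(h_{np+i}/h_{np})_{i\ge0}$ along a subsequence of $n$. Such limits exist by (\ref{bilip}). Each solves the linearized Euler equation along $\xi$ and has $\hat h_0=1$. By (\ref{square}), $\sum_i\delta^i\hat h_i^2<\infty$. Two solutions with this summability have a constant Wronskian that tends to zero, so they are proportional. Thus the limit is unique, $\hat h_{i+p}=\mu\hat h_i$ for some $\mu\ne0$, and $h_{(n+1)p}/h_{np}\to\mu$. Since $h$ is summable, $|\mu|\le1$. By (G2), $|\mu|<1$.

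By (\ref{wronski}), the second characteristic multiplier of this periodic equation is $\delta^{-p}/\mu$, which has modulus greater than one. So every bounded forcing admits a bounded solution, unique up to a multiple of $\hat h$. Since $\hat h_0\ne0$, (S2) holds.

Finally, $|\mu|<1$ and (\ref{bilip}) imply that $r=\inf_tr_t>0$. Apply (\ref{distort}) with $t$ a large multiple of $p$. It shows that the optimal paths from reached states within $r/2$ of $\xi_0$ converge uniformly to $\xi$. By upper hemi-continuity, every optimal path that starts close enough to $\xi_0$ is at such a state at time $p$. Hence (S1) holds.

Thus $x_0\in I_0\cap B(w)$, although $\U_0$ does not meet $\mathcal{B}_{I_0}$. This contradiction proves ii).
\end{proof}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|} \hline
& Horizon & Models & Envelope theorem \\ \hline
\cite{BS} & infinite & concave & holds everywhere \\ \hline
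\cite{BMN} & finite & generic, smooth & holds on a dense open set \\ \hline
\cite{Be} & infinite & switched examples & fails on a dense set \\ \hline
Theorem \ref{main} & infinite & $C^2$-generic, one state & $\cl D_1=\cl B$ \\ \hline
Theorem \ref{rck} & infinite & $C^2$-open, one state & fails on a dense set \\ \hline
\end{tabular}
\caption{Where the envelope theorem holds}
\end{table}

Table 1 places Theorem \ref{main} beside earlier results, omitting their technical assumptions. The following consequence answers the question of generic piecewise smoothness for our class of models.

\begin{cor}\label{cor}
For a generic $w\in\W$, the kinks of $V$ are nowhere dense if and only if the optimal paths from a dense open set of states converge to stable cycles. In that case, $V$ is $C^2$ on a dense open set.
\end{cor}

\begin{proof}
The three properties say that $D_1(w)$, $B(w)$, and $D_2(w)$, respectively, are dense in $X$.
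\end{proof}

\noindent{\bf NOTE}. Every $w\in\W$ satisfies the hypotheses of Theorem 3 of \cite{Ho}, with $\Gamma(x)\equiv X$. That theorem asserts that $\partial^\circ V(x)\subset\partial^\circ_xw(x,\bar y)$ for a single optimal $\bar y$. For smooth $w$, this would exclude all kinks. In its proof, however, $\bar y$ depends on the direction of differentiation. The convex hull in 2) of Proposition \ref{basic} is therefore needed. By Theorem \ref{rck} below, the inclusion with a single $\bar y$ can fail on a dense set.

\subsection{Application to Economic Models}
We now show that the properties in Corollary \ref{cor} are not themselves generic. We begin with a sufficient condition for dense kinks. For three successive states, define
\[R(x,y,z)=|w_{xy}(x,y)|+\delta|w_{xy}(y,z)|+w_{yy}(x,y)+\delta w_{xx}(y,z).\]
The inequality $R<0$ is a dominant diagonal condition of the kind used in \cite{AS} to obtain smoothness. The opposite inequality destroys it.

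\begin{prop}\label{criterion}
The functions $w\in\W$ satisfying the following conditions form an open set.
\begin{itemize}
\item[i)] (G1) holds, and $w_{xy}\ne0$ on the graph of $G$.
\item[ii)] For some $T\ge1$, every optimal path satisfies $R(x_{T-1},x_T,x_{T+1})>0$.
\end{itemize}
For each such $w$, the kinks of $V$ are dense in $X$, and there is no stable cycle.
\end{prop}

Consider the Ramsey--Cass--Koopmans model
\[w(x,y)=u(F(x)-y).\]
Here $x$ is the capital stock, $u$ is the utility function, and $F(x)$ is the amount available for consumption and saving. As in subsection 3.3 of \cite{Ho}, $F$ may be net of a government rule, and so need not be concave. Our benchmark is
\[u_0(c)=\log c,\qquad F_0(x)=x^a,\qquad0<a<1.\]
Its steady state is $k^*=(a\delta)^{1/(1-a)}$, with consumption $c^*=F_0(k^*)-k^*$. Let $X\subset]0,\infty[$ be a compact interval with $k^*\in\inte X$ and $\min_XF_0>\max X$. The last condition makes consumption positive on all of $X^2$.

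\begin{thm}\label{rck}
Let $a,\delta\in]0,1[$, let $X$ be as above, and let $\varepsilon>0$. There are increasing $C^\infty$ functions $u$ and $F$ on $]0,\infty[$ with the following properties.
\begin{itemize}
\item[i)] The differences $u-u_0$ and $F-F_0$ have $C^1$ norm less than $\varepsilon$. They vanish outside the $\varepsilon$-neighborhoods of $c^*$ and $k^*$, respectively.
\item[ii)] The function $w(x,y)=u(F(x)-y)$ belongs to $\W$. For every return function in some $C^2$ neighborhood of $w$, the kinks of the value function are dense in $X$, and there is no stable cycle.
\end{itemize}
\end{thm}

The idea is as follows. We give $u$ a short convex stretch, in the manner of Friedman and Savage \cite{FS}, so that the planner switches between a low and a high level of consumption. We arrange that $F$ has increasing returns at the stocks visited in the long run. Optimal paths are then trapped near $k^*$, but neighboring paths repel each other. If $V$ were differentiable on an interval, the images of this interval would grow. They could never be cut in two, because a kink is never reached. This is impossible in a bounded state space.

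As in Boldrin and Montrucchio \cite{BM}, the construction starts from a desired policy and recovers the primitives. Here the result only approximates that policy. The desired policy has one jump, whereas the true policy has a jump in every interval.

\section{Conclusion}
For $C^2$-generic models with one state variable and interior solutions, the region where the envelope theorem holds locally agrees with the basin of the stable cycles, up to a nowhere dense set. Both regions can be robustly empty in a smooth growth model. Our classification is topological, and says nothing about the Lebesgue measure of the exceptional set. Its proof uses the order of the real line and perturbations that are small only in the $C^2$ norm. We do not treat several state variables or finer topologies.

\appendix
\section{Proofs of Several Results}

\subsection{Proof of Proposition \ref{wander}}
The map $g$ is strictly monotone on each component of $U$. Given an open interval $I\subset U$, let $U_t$ be the component containing $g^t(I)$. If these components are distinct, then $I$ is wandering. Otherwise, let $U_{t+p}=U_t$ be the first repetition, and put $f=g^p:U_t\to U_t$.

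Choose $z\in g^t(I)$ with $f^2(z)\ne z$. Take a compact interval $J\subset g^t(I)$ around $z$ that is disjoint from $f(J)$ and $f^2(J)$. If $f$ is increasing, then $J$ is wandering for $f$. If $f$ is decreasing, then $J$ is wandering for $f^2$, and its even and odd images lie on opposite sides of the fixed point of $f$. So $J$ is again wandering for $f$. The preimage of $J$ in $I$ under $g^t$ is the required interval. \qed

\subsection{Proof of Proposition \ref{basic}}
The payoff is jointly continuous in $w$ and the path, and $X^{\mathbb{N}}$ is compact. This gives 1). Part 2) is Proposition \ref{clarke} applied to the Bellman equation. For 3), let $y\in G(x)$ and $z\in G(y)$. For all $y'\in X$,
\[w(y',z)-w(y,z)\le V(y')-V(y)\le\delta^{-1}\bigl(w(x,y)-w(x,y')\bigr).\]
Both bounds are $C^2$ and vanish at the interior point $y'=y$. Hence their derivatives agree there, and equal $V'(y)$. Moreover,
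\[|V(y')-V(y)-V'(y)(y'-y)|\le\frac{\|w\|}{2\delta}(y'-y)^2.\]
If $y'$ is also reached, exchange $y$ and $y'$ and add. This gives the Lipschitz bound. For 4), subtract $\ell(x,y)+\ell(x',y')=0$ from $\ell(x,y')+\ell(x',y)$. The terms involving $V$ cancel. \qed

\subsection{Proof of Proposition \ref{persist}}
Let $\varepsilon>0$ be small, and let $N\ni\xi_0$ be a sufficiently small open interval. By (S1) and upper hemi-continuity, all optimal paths from $\cl N$ satisfy $|x_t-\xi_t|<\varepsilon$ for all $t$. They also satisfy $x_q\in N$ for some common positive multiple $q$ of the period. For $\tilde w$ near $w$, the same holds for $0\le t\le q$. By repetition, $|x_t-\xi_t|<\varepsilon$ for all $t$.

The left-hand side of (\ref{euler}) defines a $C^1$ map of $(x_0,(x_t)_{t\ge1},\tilde w)$ into $\ell^\infty$. By (S2) and the implicit function theorem, it has a unique zero near $\xi$ for each $(x_0,\tilde w)$ near $(\xi_0,w)$, and this zero is $C^1$ in $(x_0,\tilde w)$. It must be the optimal path. The claims about smoothness now follow from $V'_{\tilde w}(x_0)=\tilde w_x(x_0,x_1)$.

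The difference $k$ of two such paths solves a tridiagonal linear system whose coefficients are uniformly close to those of $L$. For $\theta<1$ close to one, the system satisfied by $\theta^{-t}k_t$ is also close to $L$. Each system has a unique bounded solution with given $k_0$. Hence $|k_t|\le C\theta^t|k_0|$. So a power of $G^q_{\tilde w}$ is a contraction of $\cl N$ into $N$. Its fixed point generates a cycle that attracts all optimal paths from $N$ uniformly. This cycle satisfies (S2), because invertibility is an open condition. Thus $N\subset B(\tilde w)$.

Finally, if $x\in B(w)$, every optimal path from $x$ enters such an interval $N$. By compactness, finitely many intervals and entry times suffice. Upper hemi-continuity gives the last claim. \qed

\subsection{Proof of Proposition \ref{generic}}
{\bf (G1).} Fix a polynomial $\psi(x,y)$ with rational coefficients, and rational numbers $\alpha<\beta$. For a path, put $S=\sum_t\delta^t\psi(z_t)$. Let $Z$ be the set of $w$ that admit two optimal paths with the same initial state and the same value of $w_x(z_0)$, one with $S\le\alpha$ and one with $S\ge\beta$. This set is closed.

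Suppose that (G1) fails at $x$ for $y_1\ne y_2$. Choose selections of $G$ that take the values $y_1$ and $y_2$ at $x$, and iterate each from $x$. The discounted occupation measure on $X^2$ of the first path has an atom at $(x,y_1)$, and that of the second does not. Some $\psi$ separates these measures. Hence $w$ lies in one of the countably many sets $Z$.

It suffices to show that $A=\{s\in[0,1]\mid w+s\psi\in Z\}$ has measure zero for every $w$. For $s\in A$, choose two paths as above. Let $x(s)$ be their initial state and $p(s)$ the common partial derivative. Take $s<s'$ in $A$, write $\Delta$ for increments from $s$ to $s'$, and put $V_s=V_{w+s\psi}$. Use the path with $S\ge\beta$ at $s$ and the path with $S\le\alpha$ at $s'$, and exchange their initial states. This gives
\begin{align*}
V_{s'}(x(s'))&\ge V_s(x(s))+p(s)\Delta x-C(\Delta x)^2+(\beta-C|\Delta x|)\Delta s,\\
V_s(x(s))&\ge V_{s'}(x(s'))-p(s')\Delta x-C(\Delta x)^2-(\alpha+C|\Delta x|)\Delta s.
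\end{align*}
Add these inequalities, and absorb the term $2C|\Delta x|\Delta s$ using $\Delta s\le1$. For some $C'$,
\[\frac{\beta-\alpha}{2}\Delta s\le\Delta x(\Delta p+C'\Delta x)\le\frac14(\Delta\zeta)^2,\qquad\zeta=p+(1+C')x.\]
The function $\zeta$ is bounded. Dividing its range into $n$ equal parts, we cover $A$ by $n$ sets of diameter $O(n^{-2})$. Thus $A$ has measure zero.

\medskip\noindent{\bf (G2).} Let $\Omega_{p,n}$ be the compact set of $p$-tuples in $X$ whose entries are at distance at least $1/n$ from each other and from $\partial X$. Condition (G2), restricted to solutions in $\Omega_{p,n}$, is open. We show that it is dense, both in $C^2$ and in $C^3$.

Adding $g(y)$ to $w$ adds $g'(x_t)$ to (\ref{euler}). Derivatives of polynomials of degree at most $p$ take arbitrary values at $p$ distinct points. By the parametric transversality theorem (\cite{Hi}, chapter 3, Theorem 2.7), there is an arbitrarily small such $g$ for which all solutions with $p$ distinct interior entries are regular zeros of the periodic system. This is the condition for $k_{t+p}\equiv k_t$. Only finitely many of these solutions lie in $\Omega_{p,n}$.

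Next add $\gamma g_0(y)$, where $g_0$ is smooth, and $g_0'=0$ and $g_0''=1$ at all entries of these solutions. For small $\gamma$, the set of solutions in $\Omega_{p,n}$ is unchanged, and $L$ becomes $L-\gamma$. For small $\gamma\ne0$, both conditions hold. Intersect over $p$ and $n$, and apply Baire's theorem in $C^2$ and in $C^3$. Countability follows because regular zeros are isolated.

\medskip\noindent{\bf (G3).} For a fixed rational $J$, the functions that violate (G3) form a closed set. If $w$ is a polynomial of degree less than $n$ and $\gamma\ne0$, then $w+\gamma x^ny$ is outside this set. Hence the set is nowhere dense. \qed

\subsection{Proof of Lemma \ref{kink}}
Let $\bar x\in I$ be a kink. Choose $y_1,y_2\in G(\bar x)$ and a number $p$ with $w_x(\bar x,y_1)<p<w_x(\bar x,y_2)$. Since $\bar x\notin G(X)$, there is a smooth $\chi\ge0$ that vanishes on $G(X)$ and has $\chi(\bar x)=1$. For small $\gamma>0$, put
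\[\tilde w(x,y)=w(x,y)-\gamma\chi(x)(y-y_1)^2(y-y_2)^2.\]
Then $V_{\tilde w}\le V_w$, with equality on $G_w(X)$. Hence $G_{\tilde w}(\bar x)=\{y_1,y_2\}$.

On a small compact interval $J\subset I$ around $\bar x$, two things are now true. First, $\tilde w_x(x,y)\ne p$ whenever $x\in J$ and $y\in G_{\tilde w}(x)$. Second, $V_{\tilde w}(x)-px$ is smaller at $\bar x$ than at either endpoint of $J$. Both properties persist under small perturbations of $\tilde w$. By the second, this function has an interior minimum point in $J$. By the first, that point is a kink. \qed

\subsection{Proof of Lemma \ref{closing}}
Let $z^*$ be a cluster point of $(z_t)$ with $w_{xy}(z^*)=0$. It lies in the interior of $X^2$.

\step{Selection of a return.}
We find $t<s$ and an arbitrarily small $d>0$ with the following properties. The points $z_t,z_s$ are arbitrarily close to $z^*$, and $|z_t-z_s|\le d$. Every point of $\{z_0,\dots,z_s\}\setminus\{z_t,z_s\}$ is at Euclidean distance at least $0.95d$ from both.

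Start with two times whose transitions are very close to $z^*$, and let $n$ be the later one. If the two transitions coincide, any sufficiently small $d$ will do. Otherwise, let $d$ be their distance. If a third point among $z_0,\dots,z_n$ is closer than $0.95d$ to one of them, replace the other by this point, and update $d$. This procedure ends. The distances decrease geometrically, so the final pair is still close to $z^*$.

Let $P_0$ be the rectangle spanned by $z_t$ and $z_s$. Let $P_1$ and $P_2$ be its enlargements by $d/10$ and $d/5$ on each side. The rectangle $P_2$ lies within $0.79d$ of the midpoint of $z_t$ and $z_s$. By the parallelogram law, the other points of $\{z_0,\dots,z_s\}$ are farther than $0.8d$ from this midpoint. So they lie outside $P_2$.

\step{Creation of a cycle.}
Define
\[E(x,y)=w(x,y)-w(x_t,y)-w(x,x_{t+1})+w(x_t,x_{t+1}).\]
This function and its gradient vanish at $z_t$. Its second derivatives on $P_2$, including $E_{xy}=w_{xy}$, are bounded by a number $\omega$ that we can make arbitrarily small.

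Choose smooth functions $\alpha(x),\beta(y)$ with values in $[-2,0]$. They vanish on the respective sides of $P_0$, and equal $-2$ at distance $d/20$ or more from those sides. Choose a smooth $\chi$ with values in $[0,1]$, equal to one on $P_1$ and supported in $P_2$. We can bound the derivatives of order $i\le2$ of these functions by $Cd^{-i}$. Put
\[\psi=\chi\cdot\bigl(\gamma d^2(1+\alpha+\beta)-E\bigr),\qquad w^1=w+\psi.\]
Here $\gamma>0$ is small, and the return is chosen so that $\omega$ is much smaller than $\gamma$. Then $\|\psi\|\le C\gamma$. Moreover, $\psi>\omega d^2$ on $P_0$, and $\psi\le0$ outside $P_1$. On $P_1$, $w^1$ is the sum of a function of $x$ and a function of $y$.

The difference $\Delta=V_{w^1}-V_w$ is the maximum, over paths, of $\sum_j\delta^j(\psi-\ell)(z_j)$, where $\ell$ is the loss function of $w$. Follow the original path up to $x_s$, move to $x_{t+1}$, and repeat the resulting loop forever. The new transition lies in $P_0$, and its loss is at most $\omega d^2$ by (\ref{cross}). All the other transitions have $\psi-\ell\ge0$. Hence $\Delta(x_0)>0$ and $\Delta(x_{t+1})>0$.

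A $w^1$-optimal path from a state with $\Delta>0$ must have a transition in $P_1$. Take such a path from $x_0$, and such a transition $(x',y')$. The choice $y'$ is at least as good as $x_{t+1}$ at $x'$. Since $\beta(y')\le0=\beta(x_{t+1})$, this gives
\[w(x_t,y')+\delta V_{w^1}(y')\ge w(x_t,x_{t+1})+\delta V_{w^1}(x_{t+1}).\]
With $V_w$ in place of $V_{w^1}$, the opposite inequality holds. Therefore $\Delta(y')\ge\Delta(x_{t+1})>0$, and the path has a later transition $(x'',y'')\in P_1$. Since $w^1$ is separable on $P_1$, the choices $y'$ and $y''$ are ranked in the same way at $x'$ and at $x''$. Thus $y'\in G_{w^1}(x'')$. We have found a cycle containing a transition $(x'',y')$ at which $w^1_{xy}=0$.

\step{Stabilization.}
Complete $(x'',y')$ to a cycle $\xi$ by a shortest chain of $w^1$-optimal transitions from $y'$ to $x''$. Label it so that $(\xi_0,\xi_1)=(x'',y')$, and let $p$ be its period. Add a shortest such chain from $x_0$ to $\xi$. In the resulting finite set $Z$ of transitions, each state has exactly one successor. Put
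\[\phi(z)=\prod_{z'\in Z}|z-z'|^2,\qquad\tilde w=w^1-\gamma'\phi,\]
where $\gamma'>0$ is small. Note that $\phi_{xy}=0$ on $Z$. For $\tilde w$, the only optimal path from each state of $Z$ follows $Z$. The loss function of $\tilde w$ satisfies
\[\tilde\ell(\xi_j,y)\ge\gamma'\phi(\xi_j,y)\ge c(y-\xi_{j+1})^2\]
for some $c>0$. By (\ref{cross}), $|y-\xi_{j+1}|\le C|x-\xi_j|$ for $y\in G_{\tilde w}(x)$. For $j=0$, this improves to $o(|x-\xi_0|)$, because $\tilde w_{xy}(\xi_0,\xi_1)=0$. Hence (S1) holds.

For the same reason, $L$ splits into identical blocks indexed by $\{1,\dots,p\}$, $\{p+1,\dots,2p\}$, and so on. The second variation of the $w^1$-payoff on a block is negative semidefinite, and the term $-\gamma'\phi$ makes it negative definite. So the blocks are invertible, and (S2) holds. Thus $x_0\in B(\tilde w)$. \qed

\subsection{Proof of Lemma \ref{transient}}
Let $N$ be the interval given by Proposition \ref{persist} for the limit cycle. Choose $T\ge1$ with $x_T\in N$. Each $z_t$ is isolated in the set of transitions of the path. Indeed, either this set is finite, or it accumulates only at the transitions of a cycle that the path never meets. So there is an arbitrarily small smooth $\psi\le0$ that vanishes at every $z_t$ and equals $-\gamma|z-z_t|^2$ near $z_t$ for $t<T$, where $\gamma>0$.

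For $\tilde w=w+\psi$, the same path is uniquely optimal. Also, $V_{\tilde w}\le V_w$, with equality at $x_T$. Consider the function
\[\sum_{t<T}\delta^t\tilde w(y_t,y_{t+1})+\delta^TV_{\tilde w}(y_T)\]
of $(y_1,\dots,y_T)$, with $y_0=x$. It has a unique maximum point. It is $C^2$ near that point by Proposition \ref{persist}, and it falls off at least quadratically. So its Hessian there is negative definite. By Proposition \ref{persist} and the implicit function theorem, the maximum point remains unique, and is $C^1$ in $y_0$, for all nearby initial states and return functions. By 2) of Proposition \ref{basic}, their value functions are $C^2$ near $x$. \qed

\subsection{Proof of Proposition \ref{criterion}}
The inequalities in i) and ii) persist by upper hemi-continuity. Suppose that (G1) fails for $w_n\to w$, at $x_n$ and $y_n\ne y_n'$. Passing to a subsequence and using (G1) for $w$, we find that $y_n$ and $y_n'$ have the same limit. By Rolle's theorem, $w_{xy}$ then vanishes at a point of the graph of $G$, a contradiction. This proves openness.

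Tails of optimal paths are optimal. By compactness, there is $r>0$ such that $R_t=R(x_{t-1},x_t,x_{t+1})\ge r$ for all optimal paths and all $t\ge T$.

Suppose that $V$ is differentiable on an open interval $I$. By i) and Proposition \ref{basic}, every $G^t$ is single-valued, continuous, and strictly monotone on $I$. By (\ref{cross}), $G$ increases or decreases according to the sign of $w_{xy}$. For almost every $x\in I$, all the numbers $h_t=|(G^t)'(x)|$ exist. Put $b_t=|w_{xy}(z_t)|$. Differentiating (\ref{euler}) gives
\[b_{t-1}h_{t-1}+\bigl(w_{yy}(z_{t-1})+\delta w_{xx}(z_t)\bigr)h_t+\delta b_th_{t+1}=0.\]
Thus $h_t=0$ implies $h_{t-1}=0$. Since $h_0=1$, all $h_t$ are positive. With $d_t=b_t(h_{t+1}-h_t)$, the equation becomes
\[d_{t-1}=\delta d_t+R_th_t.\]
If $d_{t-1}<0$ for some $t\ge T$, then $d_s\to-\infty$, and $h_s$ eventually becomes negative. So $d_{t-1}\ge0$ for all $t\ge T$, and therefore $d_{t-1}\ge rh_t$. This gives $h_t\ge(1+r/\|w\|)h_{t-1}$ for $t\ge T$. Hence $\int_Ih_t\,dx\to\infty$. But $G^t$ is monotone, so this integral is at most the length of $X$.

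This contradiction shows that the kinks are dense. By Proposition \ref{persist}, there is no stable cycle. \qed

\subsection{Proof of Theorem \ref{rck}}
We verify the conditions of Proposition \ref{criterion}. The benchmark has the value function $v(x)=\frac{a}{1-a\delta}\log x+\mbox{const}$. Out of resources $m$, it saves $s_0(m)=a\delta m$. Put
\[U_0(m)=\log(m-s_0(m))+\delta v(s_0(m)),\qquad m^*=F_0(k^*).\]
Then $v=U_0\circ F_0$, $U_0'=\delta v'\circ s_0$, and $F_0'(k^*)=1/\delta$.

The construction uses parameters $\tau,\sigma,n,\rho,\eta$, which are chosen in this order. The notation $o(1)$ denotes a quantity that is small when first $\rho$, and then $\eta$, is small.

\step{Step 1. The target dynamics.}
Choose a rational $\lambda$ with $1<\lambda<\min\{1+a,1/\delta\}$, and $\kappa>1$ with $(\lambda-a)\kappa<1$. Let $H:[0,\infty[\to[0,1]$ be smooth and compactly supported, with
\[H(\xi)=1-(\lambda-a)\xi\mbox{ on }[0,\kappa],\qquad-(\lambda-a)\le H'\le0.\]
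Set $H(\xi)=-H(-\xi)$ for $\xi<0$, and put $f(\xi)=a\xi-H(\xi)$. Then
\[|f(\xi)|\le\max\{1,a|\xi|\},\qquad f(\xi)=\lambda\xi-\operatorname{sgn}\xi\quad\mbox{for }0<|\xi|\le\kappa.\]
The orbits of $f(0\pm)=\mp1$ never meet zero. Otherwise, $\lambda$ would be a rational root of a polynomial whose coefficients are all $\pm1$.

\step{Step 2. The utility function.}
For $m\ne m^*$, define the saving rule
\[s(m)=a\delta m-\rho\,\theta_\pm H\bigl(\delta(m-m^*)/\rho\bigr),\]
where the sign is that of $m-m^*$. We take $\theta_-=1$, and choose $\theta_+$ so that $\int(v'\circ s-v'\circ s_0)\,dm=0$. As $\rho\to0$, this integral divided by $\rho^2$ converges, locally uniformly in $\theta_+$, to a nonzero multiple of $1-\theta_+$. So we can take $\theta_+=1+o(1)$.

For small $\rho$, we have $a\delta\le s'\le\delta\lambda+o(1)<1$, and $s$ jumps down at $m^*$. Hence consumption $c(m)=m-s(m)$ is strictly increasing and jumps up at $m^*$. Put $S(m)=\{s(m)\}$ for $m\ne m^*$, and $S(m^*)=\{s(m^*-),s(m^*+)\}$.

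Let $U$ be the primitive of $\delta v'\circ s$ that equals $U_0$ outside an $O(\rho)$-neighborhood of $m^*$. It exists by the choice of $\theta_+$. Define $u$ on the closure of the range of $c(\cdot)$ by $u(c(m))=U(m)-\delta v(s(m))$. Then
\begin{equation}\label{u}
u'(c(m))=\delta v'(s(m)),\qquad u''(c(m))=\delta v''(s(m))\frac{s'(m)}{1-s'(m)}<0.
\end{equation}
On the gap between $c(m^*-)$ and $c(m^*+)$, consider $\bar u(c)=U(m^*)-\delta v(m^*-c)$. It is tangent to $u$ at both ends, and $\bar u''>0$. So we can extend $u$ smoothly across the gap, with $u<\bar u$ and $|u'-\bar u'|\le\rho$ inside it. Then $u=u_0$ outside an $O(\rho)$-neighborhood of $c^*$, and $u'-u_0'=O(\rho)$.

For $0<y<m$, we have
\begin{equation}\label{q}
q(m,y):=U(m)-u(m-y)-\delta v(y)\ge0,
\end{equation}
with equality exactly when $y\in S(m)$. To see this, fix $\bar c>0$. The derivative of $U(m)-\delta v(m-\bar c)$ has the sign of $c(m)-\bar c$. If $\bar c$ is outside the open gap, the minimum of this function is $u(\bar c)$, attained only where $m-\bar c\in S(m)$. If $\bar c$ is in the open gap, the minimum is $\bar u(\bar c)>u(\bar c)$.

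\step{Step 3. A technology with one kink.}
Put $F_1=U^{-1}\circ v$, $G_1=S\circ F_1$, and $\hat k=F_1^{-1}(m^*)$. Then $F_1=F_0$ outside an $O(\rho)$-neighborhood of $k^*$. Moreover, $F_1-F_0=O(\rho^2)$, $\hat k=k^*+O(\rho^2)$, and $F_1'-F_0'=O(\rho)$ except at $\hat k$. In the coordinate $\xi=(x-\hat k)/\rho$, the map $G_1$ converges to $f$ as $\rho\to0$. The convergence is uniform on bounded sets, and includes both one-sided values at zero. Outside a fixed bounded set of $\xi$, we have $G_1(x)=\{a\delta x^a\}$.

Fix $\kappa'\in]1,\kappa[$, and let $Z=\{x\mid|x-\hat k|<\kappa'\rho\}$. Given $n$, the following hold for small $\rho$.
\begin{itemize}
\item[(a)] $G_1(X)\subset\inte X$ and $G_1(\cl Z)\subset Z$. On $X\setminus Z$, $G_1$ strictly decreases the distance to $\hat k$.
\item[(b)] The two $G_1$-orbits from $\hat k$ do not return to $\hat k$ at times $1,\dots,n$.
\end{itemize}

\step{Step 4. Smoothing.}
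Let $E:\mathbb{R}\to[0,1]$ be supported in $[-1,1]$ and smooth except at zero, with $E(\xi)=1-|\xi|$ for $|\xi|\le1/2$. Fix $\tau>0$ such that
\begin{equation}\label{tau}
\tau\delta^{-2}\sup_{\xi\ne0}|E''(\xi)|\le\tfrac12(\lambda-1)|v''(k^*)|.
\end{equation}
For small $\eta$, the derivative of $U(m)+\tau\eta^2E((m-m^*)/\eta)$ still jumps up at $m^*$. Near $m^*$, this function is therefore the maximum of two smooth functions. Replace the maximum by a regularized maximum, changing the function only where $|m-m^*|<\eta^3$. We obtain a smooth increasing function $\tilde U=U+e$, where
\[e(m)=\tau\eta^2E\Bigl(\frac{m-m^*}{\eta}\Bigr)+e_1(m),\qquad0\le e_1\le C\eta^3.\]
Here $e_1$ vanishes for $|m-m^*|\ge\eta^3$, and $\tilde U'-U_0'=O(\rho)$. Define $F=\tilde U^{-1}\circ v$. Then i) of the theorem holds for small $\rho$ and $\eta$.

For $w(x,y)=u(F(x)-y)$, we have
\[v(x)-w(x,y)-\delta v(y)=e(F(x))+q(F(x),y).\]
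Hence $D=v-V$ is the least discounted sum of these nonnegative terms along a path. The rule $s\circ F$, with either one-sided value at $m^*$, makes $q$ vanish. Therefore
\[e\circ F\le D\le\frac{\max e}{1-\delta}.\]
As $\eta\to0$, $F\to F_1$ uniformly, and $q(F(x),y)\to0$ uniformly on the graph of $G$. By (\ref{q}), this graph eventually lies in any given neighborhood of the graph of $G_1$. By (a) and compactness, $w\in\W$, and all optimal paths stay in $Z$ after some common time.

Condition i) of Proposition \ref{criterion} also follows. First, $w_{xy}=-u''F'>0$ on the graph of $G$, by (\ref{u}). Second, suppose that for a sequence $\eta\to0$, two distinct optimal choices at one state give the same value of $w_x=u'F'$. By (\ref{u}), their limits give the same value of $v'$, so the limits coincide. This is impossible, because $u''<0$ near the limiting consumption.

\step{Step 5. The regularized zone is never reached.}
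By (\ref{u}), there is $M$, independent of $\rho$, such that $|q_{yy}|=|u''+\delta v''|<M$ on the graph of $S$ over $F_1(X)$. The same bound holds on a neighborhood of this graph. Choose $\sigma$ and $n$ with
\[0<\sigma<\min\{\delta/4,\delta\tau/M\},\qquad\frac{2\delta^n}{1-\delta}<\sigma.\]
We claim that, for small $\eta$, no reached state $y$ satisfies $|F(y)-m^*|\le\eta^3$.

Suppose that $y\in G(x)$ does, and put $y_\pm=y\pm\sigma\eta$. Then
\[D(y)\ge e(F(y))\ge\tau\eta^2-O(\eta^3).\]
On $Z$, we have $1\le F'\le2/\delta$. Hence $\sigma\eta-\eta^3\le|F(y_\pm)-m^*|\le\eta/2$. Follow the rule $s\circ F$ from $y_\pm$. By (b), for small $\eta$, these paths avoid the support of $e\circ F$ at times $1,\dots,n$. Therefore
\[D(y_\pm)\le\tau\eta^2\Bigl(1-\sigma+\frac{\delta^n}{1-\delta}\Bigr)+O(\eta^3).\]
The point $y$ minimizes $q(F(x),\cdot)+\delta D$. Taking the second difference of this function at $y_-,y,y_+$ gives
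\[0\le\eta^2\Bigl(M\sigma^2-2\delta\tau\sigma+\delta\tau\frac{2\delta^n}{1-\delta}\Bigr)+O(\eta^3).\]
The expression in parentheses is negative. This proves the claim.

\step{Step 6. The sign of $R$.}
Let $x,y,z\in Z$ be successive states of an optimal path. On $Z$, we have $F'=1/\delta+o(1)$. On $F(Z)\setminus\{m^*\}$, we have $s'=\delta\lambda+o(1)$. By (\ref{u}), at both transitions,
\[-u''=A+o(1),\qquad A=\frac{\delta^2\lambda|v''(k^*)|}{1-\delta\lambda}.\]
Consequently,
\begin{align*}
R(x,y,z)&=\frac A\delta+A-A-\frac A\delta+\delta u'(F(y)-z)F''(y)+o(1)\\
&=\delta u'(F(y)-z)F''(y)+o(1).
\end{align*}
By Step 5, $e_1$ vanishes near $F(y)$. Also, $U''(F(y))=\delta^2\lambda v''(k^*)+o(1)$. Differentiate $\tilde U\circ F=v$ twice, and use (\ref{tau}). We obtain
\[\tilde U'(F(y))F''(y)=v''(y)-\tilde U''(F(y))F'(y)^2\ge\tfrac12(\lambda-1)|v''(k^*)|+o(1).\]
Both $u'(F(y)-z)$ and $\tilde U'(F(y))$ equal $1/c^*+o(1)$. Hence $R(x,y,z)>0$ for small $\rho$ and $\eta$. Condition ii) of Proposition \ref{criterion} holds, and the theorem follows. \qed

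\begin{thebibliography}{99}
\bibitem{AS} Araujo, A., Scheinkman, J.A.: Smoothness, comparative dynamics, and the turnpike property. Econometrica 45, 601--620 (1977)
\bibitem{BS} Benveniste, L.M., Scheinkman, J.A.: On the differentiability of the value function in dynamic models of economics. Econometrica 47, 727--732 (1979)
\bibitem{Be} Berger, G.O.: On the differentiability of the value function of switched linear systems under arbitrary and controlled switching. arXiv:2511.20037 (2025)
\bibitem{BM} Boldrin, M., Montrucchio, L.: On the indeterminacy of capital accumulation paths. J. Econ. Theory 40, 26--39 (1986)
\bibitem{BMN} Bressan, A., Mazzola, M., Nguyen, K.T.: Generic uniqueness and conjugate points for optimal control problems. arXiv:2501.10572 (2025)
\bibitem{C75} Clarke, F.H.: Generalized gradients and applications. Trans. Amer. Math. Soc. 205, 247--262 (1975)
\bibitem{CS} Clausen, A., Strub, C.: Reverse calculus and nested optimization. J. Econ. Theory 187, 105019 (2020)
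\bibitem{DN} Dechert, W.D., Nishimura, K.: A complete characterization of optimal growth paths in an aggregated model with a non-concave production function. J. Econ. Theory 31, 332--354 (1983)
\bibitem{FS} Friedman, M., Savage, L.J.: The utility analysis of choices involving risk. J. Polit. Econ. 56, 279--304 (1948)
\bibitem{Hi} Hirsch, M.W.: Differential Topology. Springer (1976)
\bibitem{Ho} Hosoya, Y.: Clarke differentials and the envelope theorem in dynamic programming. arXiv:2509.17103 (2025)
\bibitem{J} Jakobson, M.V.: On smooth mappings of the circle into itself. Math. USSR Sbornik 14, 161--185 (1971)
\bibitem{KSS} Kozlovski, O., Shen, W., van Strien, S.: Density of hyperbolicity in dimension one. Ann. of Math. 166, 145--182 (2007)
\bibitem{M} Ma\~n\'e, R.: An ergodic closing lemma. Ann. of Math. 116, 503--540 (1982)
\bibitem{MvS} de Melo, W., van Strien, S.: One-Dimensional Dynamics. Springer (1993)
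\bibitem{MW} Moghayer, S., Wagener, F.: Genesis of indifference thresholds and infinitely many indifference points in discrete time infinite horizon optimisation problems. CeNDEF working paper, University of Amsterdam (2009)
\bibitem{MS} Mordukhovich, B.S., Sagara, N.: Subdifferentials of nonconvex integral functionals in Banach spaces with applications to stochastic dynamic programming. J. Convex Anal. 25, 643--673 (2018)
\bibitem{P} Pugh, C.C.: The closing lemma. Amer. J. Math. 89, 956--1009 (1967)
\bibitem{Sa} Santos, M.S.: Smoothness of the policy function in discrete time economic models. Econometrica 59, 1365--1382 (1991)
\bibitem{Sc} Schwartz, A.J.: A generalization of a Poincar\'e--Bendixson theorem to closed two-dimensional manifolds. Amer. J. Math. 85, 453--458 (1963)
\bibitem{Sk} Skiba, A.K.: Optimal growth with a convex-concave production function. Econometrica 46, 527--539 (1978)
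\bibitem{SL} Stokey, N.L., Lucas, R.E., with Prescott, E.C.: Recursive Methods in Economic Dynamics. Harvard University Press (1989)
\end{thebibliography}

\end{document}
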